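# Branching-Time Model Checking of Branching Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-type branching process generates a random tree, and has transition systems and Markov chains as special cases. For LTL it is known that combining the two kinds of branching does not make almost-sure model checking harder. We study branching-time specifications, given as parity games or as alternating parity tree automata.

Our main result concerns the probability that a given player wins a parity game on the random tree, when both players see the whole tree. Comparing this probability with a rational number is PSPACE-complete. Hardness holds even if the probability is promised to be 0 or 1.

For alternating automata, which define all regular tree languages, we place the problem in EXPSPACE, one exponential below the previous bound. It is in PSPACE if the number of automaton states is bounded. In general it is hard for alternating exponential time with polynomially many alternations.

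## 1 Introduction

A *branching process (BP)* grows a tree by letting every node choose its children at random, according to its type. If each type has one rule, the tree is the unfolding of a transition system. If each rule produces one child, the tree is a run of a Markov chain. It is natural to ask what model checking costs when both kinds of branching are present.

For linear-time properties, Kiefer, Semukhin and Widdershoven [13] found that it costs nothing. Whether almost surely all branches satisfy an LTL formula is PSPACE-complete, as in both special cases. For deterministic parity automata the problem is in NC.

Much less is known about branching time. Chen, Dräger and Kiefer [7] treated deterministic tree automata and asked about more expressive formalisms. Michalewski and Mio [14] proved decidability for game automata, that is, for parity games played on the random tree. Their procedure uses the theory of the reals, with more quantifier alternations as the number of priorities grows. Niwiński, Parys and Skrzypczak [16] then proved decidability for all regular tree languages. They compare the probability with a rational in doubly exponential space and compute it in triply exponential time. The lower bounds we know of are far below this: PosSLP-hardness for games [7], and EXPTIME-hardness for alternating automata, which follows from [13].

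In this paper we prove the following about comparing the probability with a rational number.

1. For parity games the problem is PSPACE-complete. It is PSPACE-hard even to tell probability 0 from probability 1. The same holds for game automata under the coin-flipping measure.
2. For alternating parity tree automata the problem is in EXPSPACE, and the probability can be computed in doubly exponential time. If the number of states is bounded, as for a fixed formula of the modal μ-calculus, the problem is in PSPACE.
3. For alternating parity tree automata, telling 0 from 1 is hard for alternating exponential time with polynomially many alternations. In particular it is NEXPTIME-hard and coNEXPTIME-hard.

The bounds in 2 and 3 are not known to coincide. The proof of 2 is short and does not use the decidability result of [16].

Here is an example of a game between two players, Eve and Adam:
$$Z \overset{1/4}{\hookrightarrow} Z, \qquad Z \overset{1/4}{\hookrightarrow} Z\wedge Z, \qquad Z \overset{1/2}{\hookrightarrow} Z\vee U. \tag{1}$$
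First the whole tree is generated. Then a token descends from the root, with Adam choosing at $\wedge$ and Eve at $\vee$. Each $U$-node ends the play, and it is a win for Eve with probability $u$. Eve loses all infinite plays. Her winning probability is the least solution of
$$z=\tfrac14 z+\tfrac14 z^2+\tfrac12(z+u-zu),$$
which is $\min(1,2u)$.

With more priorities one obtains nested least and greatest fixed points of monotone polynomials. For the upper bound we show that such a nested fixed point is an *isolated* solution of its equations, once the coordinates equal to 0 or 1 are fixed. This lets us replace every real quantifier by a search through a finite set. For the lower bound we show that monotone gates can carry an arbitrary arithmetic computation as a small perturbation of the identity. A fixed point then makes the perturbation visible.

**Remark.** One may also read (1) as a finite stochastic game, in which the players cannot see future coin tosses. Its value is $u$. In [13] the corresponding change, from Markov decision processes to BPs, makes LTL model checking easier. With two players the effect is reversed. Finite stochastic parity games are in NP ∩ coNP [6], and they include both special cases of our games. So the PSPACE-hardness comes from combining the two kinds of branching with knowledge of the tree.

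**Related work.** Mio [15] introduced games on random trees as a semantics for a probabilistic μ-calculus, and described their values by fixed-point equations. Measurability of regular tree languages is due to [12]. Weak alternating automata were treated in [17].

Like [16], we work with distributions over tuples of sets of states. That paper iterates operators on them in a unary μ-calculus. We instead quantify over the invariant distributions and read each one as a randomly labelled tree. Such trees are the invariant recursive tree processes of Aldous and Bandyopadhyay [1]. Refining a process by the truth values of subformulas goes back to Courcoubetis and Yannakakis [8].

The spectral step in Lemma 7 resembles the cone-vector arguments of [9] for least fixed points. In the lower bound, representing a signed number by a pair of probabilities is familiar from [11]. Our encoding of quantifiers iterates the observation of [10] that least fixed points on a succinctly given chain are NP-hard to compute.

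## 2 Preliminaries

Write $[M]=\{0,\dots,M-1\}$.

**Branching processes.** A BP $\mathcal B$ has a finite set $\Gamma$ of types, a start type $X_0$, and finitely many rules $r\colon X\hookrightarrow Y_1\cdots Y_k$ with $k\ge0$. Each rule has a positive rational probability $\mathit{Prob}(r)$, and these sum to 1 for each $X$. Starting from a root of type $X$, every node independently picks a rule for its type and receives the corresponding children. This defines a measure $\mathbb P_X$ on trees. We regard every node $v$ as labelled with its rule, $\mathit{rule}(v)$.

**Games.** A *game* is a BP in which each rule is owned by Eve or Adam, and each type has a natural number as its priority. On a generated tree, a token starts at the root. When it is at $v$, the owner of $\mathit{rule}(v)$ moves it to a child. A player who cannot move loses. Eve wins an infinite play if the highest priority seen infinitely often is even. She *wins the tree* if she has a winning strategy on it.

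**Automata.** An *alternating parity tree automaton (APT)* for $\mathcal B$ is a tuple $\mathcal A=(Q,q_0,\delta,\Omega)$ with priorities $\Omega\colon Q\to[d]$. For a rule $r$ with $k$ children, $\delta(q,r)$ is a positive Boolean formula over $\{1,\dots,k\}\times Q$, possibly true or false. An atom $(j,q')$ sends state $q'$ to the $j$th child. Acceptance is defined by the usual game [2], with the parity condition above.

APTs recognise exactly the regular sets of trees. These sets are measurable in the completion of every Borel probability measure [12].

**Problems.** The problem $\mathbb P(\text{game})\bowtie\tau$ asks, given a game, a rational $\tau$ and ${\bowtie}\in\{<,=,>\}$, whether $\mathbb P_{X_0}(\text{Eve wins})\bowtie\tau$. The problem $\mathbb P(\text{APT})\bowtie\tau$ asks the same about $\mathbb P_{X_0}(\mathcal A\text{ accepts})$, given a BP and an APT.

| | Upper bound | Lower bound, already for 0 versus 1 |
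|---|---|---|
| $\mathbb P(\text{game})\bowtie\tau$ | PSPACE (Theorem 8) | PSPACE (Theorem 12) |
| $\mathbb P(\text{APT})\bowtie\tau$ | EXPSPACE (Theorem 2) | AEXP(poly) (Theorem 14) |

*Table 1: Overview of the results.*

**Complexity classes.** AEXP(poly) is the class of problems decided by alternating Turing machines in exponential time with polynomially many alternations. A *PSPACE transducer* has a polynomially bounded work tape and an unbounded output tape. We compose space-bounded transducers in the standard way, by recomputing output symbols on demand.

**The theory of the reals.** We use Renegar's parallel-time bounds [18, Theorems 1.1 and 1.2], converted to space bounds [5].

**Lemma 1.** *Consider a prenex formula over the reals with at most one free variable and with $\omega$ quantifier blocks of $n_1,\dots,n_\omega$ variables. Let $s\ge2$ bound the size of its Boolean structure, the degrees of its polynomials, and the bit lengths of their integer coefficients. Then its truth value, or an equivalent quantifier-free formula, can be computed in work space $(2^\omega n_1\cdots n_\omega\log s)^{O(1)}$.*

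**Fixed points.** We write $\mu$ and $\nu$ for least and greatest fixed points. By the Knaster–Tarski theorem, for a monotone map $F$ on a complete lattice, $\mu x.F(x)$ is the least $x$ with $F(x)\le x$. The dual statement holds for $\nu$.

## 3 Alternating Tree Automata

In this section we prove the general upper bound.

**Theorem 2.** *The problem $\mathbb P(\mathrm{APT})\bowtie\tau$ is in EXPSPACE. The probability is an algebraic number and can be computed in doubly exponential time. For every fixed bound on $|Q|$ the problem is in PSPACE.*

Fix $\mathcal B$ and $\mathcal A$. We may assume that $d$ is even and $d\le 2|Q|+2$.

### 3.1 Labellings

A *labelling* of a tree assigns a subset of $Q$ to each node. Labellings are ordered by pointwise inclusion. Given labellings $x_0,\dots,x_{d-1}$, define the labelling $\Delta(x_0,\dots,x_{d-1})$ as follows. It contains $q$ at $v$ if $\delta(q,\mathit{rule}(v))$ holds when each atom $(j,q')$ is read as "$x_{\Omega(q')}$ contains $q'$ at the $j$th child of $v$".

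Let $\sigma_i=\nu$ for even $i$ and $\sigma_i=\mu$ for odd $i$. Abbreviate $(x_{i+1},\dots,x_{d-1})$ by $x_{>i}$, and put
$$W_0:=\Delta,\qquad W_{i+1}(x_{>i}):=\sigma_i x_i.\,W_i(x_i,x_{>i}).$$
We use three standard facts.

* **(F1)** $\mathcal A$ accepts the tree if and only if $W_d$ contains $q_0$ at the root; see [2] or [16, Proposition 4.2 and Remark 4.4].
* **(F2)** The labelling $y=W_{i+1}(x_{>i})$ satisfies $y=\Delta(y,\dots,y,x_{>i})$. This follows by unfolding the fixed points in turn.
* **(F3)** The set $y(v)$ depends only on the subtree at $v$ with its labels $x_{>i}$. The dependence is definable in monadic second-order logic, hence regular, hence measurable.

Call $(x_i,\dots,x_{d-1})$ *consistent* if $x_j=\Delta(x_j,\dots,x_j,x_{>j})$ for all $j\ge i$. Let $\Lambda_i=(2^Q)^{d-i}$. Consistency says that the joint label $\lambda\in\Lambda_i$ of a node is a fixed function $D_i(r,\lambda_1,\dots,\lambda_k)$ of its rule and the joint labels of its children. The components $j>i$ of $D_i$ do not depend on component $i$ of its arguments.

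### 3.2 Laws

An *$i$-law* is a family $\pi=(\pi_X)_{X\in\Gamma}$ of probability distributions on $\Lambda_i$ such that
$$\pi_X(\lambda)=\sum_{r\colon X\hookrightarrow Y_1\cdots Y_k}\mathit{Prob}(r)\sum_{D_i(r,\lambda_1,\dots,\lambda_k)=\lambda}\ \prod_{j=1}^k\pi_{Y_j}(\lambda_j). \tag{2}$$

An $i$-law defines measures $\mathbb P^\pi_X$ on consistently labelled trees. Generate the tree to depth $n$. Label the nodes at depth $n$ independently, using $\pi_Y$ for a node of type $Y$. Compute the labels above them with $D_i$. By (2) the distributions for different $n$ are compatible, so Kolmogorov's extension theorem gives $\mathbb P^\pi_X$. The construction yields two properties.

* **(L1)** Forgetting $x_i$ turns $\mathbb P_X^\pi$ into $\mathbb P_X^{\pi'}$, where the $(i+1)$-law $\pi'$ is the marginal of $\pi$. We say that $\pi$ *extends* $\pi'$. The unique $d$-law gives $\mathbb P_X$.
* **(L2)** Given the unlabelled tree to depth $n$, the labelled subtrees at depth $n$ are independent. Those with root type $Y$ have distribution $\mathbb P^\pi_Y$.

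The labels need not be determined by the unlabelled tree. This does no harm, because we apply the Knaster–Tarski theorem to each labelled tree separately.

**Lemma 3.** *Let $\pi'$ be an $(i+1)$-law. Add the labelling $x_i:=W_{i+1}(x_{>i})$ to a $\mathbb P^{\pi'}_X$-random tree. There is an $i$-law $\pi$ extending $\pi'$ such that, for every $X$, the result has distribution $\mathbb P_X^\pi$.*

*Proof.* Let $\pi_X$ be the distribution of the joint label of the root. The labels are consistent by (F2). By (F3) and (L2), given the unlabelled tree to depth $n$, the labels at depth $n$ are independent and distributed according to $\pi$. The case $n=1$ gives (2). The general case identifies the measure. ∎

We call this $\pi$ the *canonical extension* of $\pi'$.

Let $\sqsubseteq_i$ denote $\subseteq$ for odd $i$ and $\supseteq$ for even $i$. Call an $i$-law $\pi$ *good* if, for every $X$, we have $W_i(x_i,x_{>i})\sqsubseteq_i x_i$ almost surely under $\mathbb P_X^\pi$. Canonical extensions are good. Every 0-law is good, by consistency. The next lemma expresses goodness without reference to trees.

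**Lemma 4.** *Let $1\le i<d$. An $i$-law $\pi$ is good if and only if every good $(i-1)$-law extending $\pi$ gives probability 0, for every type, to all joint labels that violate $x_{i-1}\sqsubseteq_i x_i$.*

*Proof.* Let $i$ be odd; the other case is dual. Then $W_i(x_{\ge i})$ is the greatest labelling $y$ with $y\subseteq W_{i-1}(y,x_{\ge i})$.

Suppose $\pi$ is good, and take a good extension. Under this extension, almost surely $x_{i-1}\subseteq W_{i-1}(x_{i-1},x_{\ge i})$. Hence $x_{i-1}\subseteq W_i(x_{\ge i})$. By (L1), almost surely also $W_i(x_{\ge i})\subseteq x_i$. Evaluating at the root gives the condition.

Conversely, apply the condition to the canonical extension. It says that, for every root type, $W_i(x_{\ge i})\subseteq x_i$ holds almost surely at the root. By (F3) and (L2) it holds almost surely at each of the countably many nodes. So $\pi$ is good. ∎

*Proof of Theorem 2.* Under a good $(d-1)$-law, $W_d\subseteq x_{d-1}$ almost surely. Equality holds for the canonical extension of the $d$-law. By (F1),
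$$\mathbb P_{X_0}(\mathcal A\text{ accepts})=\min\bigl\{\pi_{X_0}(\{S\subseteq Q: q_0\in S\}) : \pi\text{ is a good }(d-1)\text{-law}\bigr\}. \tag{3}$$

Being a law and extending a law are quantifier-free polynomial conditions. Lemma 4 defines goodness at level $i$ with one quantifier block and one occurrence of goodness at level $i-1$. So the statements that (3) is $\le\tau$, and that it is $<\tau$, are prenex formulas with $d$ blocks. Each block has at most $|\Gamma|2^{|Q|d}$ variables, and a PSPACE transducer can write the formulas.

The product of the block sizes is at most $(|\Gamma|2^{|Q|d})^d$. This is exponential, and it is polynomial for bounded $|Q|$. Lemma 1 gives both space bounds. Leaving $\tau$ free gives a quantifier-free description of the probability in exponential space, hence in doubly exponential time. ∎

## 4 Games

A game is a special APT, but Theorem 2 then gives only exponential space. In this section we remove the exponential dependence on the number of priorities.

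### 4.1 Hierarchical Systems

A *system* is a list of equations $x_i=_{\sigma_i}f_i(x_1,\dots,x_n)$ for $1\le i\le n$. Here $\sigma_i\in\{\mu,\nu\}$ and each $f_i\colon[0,1]^n\to[0,1]$ is monotone. The last equation is the outermost.

For values $a\in[0,1]^{n-i}$ of $x_{i+1},\dots,x_n$, define $g_i(a)\in[0,1]^i$ by induction. Let $g_0(a)$ be the empty tuple, and put
$$g_i(a):=(g_{i-1}(c,a),c),\qquad\text{where } c=\sigma_i t.\,f_i(g_{i-1}(t,a),t,a). \tag{4}$$
The *solution* of the system is $g_n$. It is a fixed point of $f$, and it depends monotonically on $f$ and on any parameters.

Given a game, order its types by nondecreasing priority. Use $\nu$ for even and $\mu$ for odd priorities, and put
$$f_X(x)=\sum_{\substack{r\colon X\hookrightarrow Y_1\cdots Y_k\\ \text{owned by Adam}}}\mathit{Prob}(r)\prod_j x_{Y_j}\ +\sum_{\substack{r\colon X\hookrightarrow Y_1\cdots Y_k\\ \text{owned by Eve}}}\mathit{Prob}(r)\Bigl(1-\prod_j(1-x_{Y_j})\Bigr).$$

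**Proposition 5** ([15, 12]; see [14]). *The solution of this system is $(\mathbb P_X(\text{Eve wins}))_{X\in\Gamma}$.*

These works use separate states for random choices and for moves of the players. That amounts to inserting auxiliary types of priority 0.

We may fix a variable at its final value without changing the others. The proof is in Appendix A.

**Lemma 6.** *Let $y$ be the solution of a system. If $y_k$ is substituted for $x_k$ and equation $k$ is deleted, then the new solution consists of the remaining coordinates of $y$.*

### 4.2 Isolation

Call $z\in[0,1]^n$ *isolated for $f$* if it is an isolated point of the set
$$\{x\in\mathbb R^n:\ x_i=z_i\text{ if }z_i\in\{0,1\},\quad x_i=f_i(x)\text{ if }0<z_i<1\}.$$
At most $3^n$ such real algebraic sets arise. So only finitely many points are isolated for $f$. The following is the key lemma of this section.

**Lemma 7.** *Let a system be obtained from that of a game by substituting numbers from $[0,1]$ for some variables and deleting their equations. Then its solution $y$ is isolated for $f$.*

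*Proof.* By Lemma 6 we may assume $y\in(0,1)^n$. Each derivative $\partial f_i/\partial x_j$ is a nonnegative combination of products of terms $x_k$ and $1-x_k$. So it is either identically zero or positive throughout $(0,1)^n$. Draw an edge $i\to j$ in the second case.

It suffices to prove isolation within each strongly connected component, with all other variables fixed at their values in $y$. Indeed, a sequence of fixed points converging to $y$ then eventually agrees with $y$ on every component, by induction from the bottom components upwards. By Lemma 6 again, we may assume that the graph is strongly connected. We may also assume $\sigma_n=\mu$, since $x\mapsto1-x$ exchanges the two players and the two kinds of fixed point.

For $t<y_n$ let $\gamma(t)=(g_{n-1}(t),t)$. This curve is monotone and lies below $y$. It satisfies
$$f_i(\gamma(t))=\gamma_i(t)\quad(i<n),\qquad f_n(\gamma(t))>t. \tag{5}$$
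If $n=1$, then (5) shows that the polynomial $f_1(t)-t$ is nonzero, and we are done. So let $n\ge2$.

*The curve converges to $y$.* Let $z=\lim_{t\uparrow y_n}\gamma(t)$. Then $z\le y$, $z_n=y_n$, and $z\le f(z)$. If $z\ne y$, strong connectivity gives an edge $i\to j$ with $z_i=y_i$ and $z_j<y_j$. Then $y_i=z_i\le f_i(z)<f_i(y)=y_i$, a contradiction.

*The Jacobian $J$ of $f$ at $y$ has spectral radius at most 1.* Let $e(t)=y-\gamma(t)$, a nonzero nonnegative vector. By (5),
$$e(t)\ \ge\ f(y)-f(\gamma(t))\ =\ Je(t)+o(\|e(t)\|).$$
Any limit point $u$ of $e(t)/\|e(t)\|$ is nonzero and nonnegative, and satisfies $Ju\le u$. The matrix $J$ is nonnegative and irreducible. Multiplying by its positive left Perron eigenvector proves the claim.

*The solution is isolated.* Let $J'$ be $J$ without its last row and column. As a proper principal submatrix of an irreducible matrix, $J'$ has strictly smaller spectral radius than $J$ [4]. So $I-J'$ is invertible.

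By the analytic implicit function theorem, the solutions of the first $n-1$ equations near $y$ form an analytic curve $\xi(t)$ with $\xi_n(t)=t$. Since $\gamma(t)\to y$, we have $\gamma(t)=\xi(t)$ for $t$ slightly below $y_n$. By (5), the analytic function $f_n(\xi(t))-t$ is not identically zero. Its zero at $y_n$ is therefore isolated. ∎

### 4.3 The Algorithm

**Theorem 8.** *The problem $\mathbb P(\mathrm{game})\bowtie\tau$ is in PSPACE.*

*Proof.* For $a\in[0,1]^{n-i}$, let $C_i(a)$ be the set of last coordinates of the points isolated for $(f_1(\cdot,a),\dots,f_i(\cdot,a))$. It is finite. By Lemma 7 it contains the number $c$ in (4).

The condition $t\in C_i(a)$ is an $\exists\forall$-formula with $O(n)$ variables. It guesses a point and a radius, and states that the point is the only solution within that radius.

Call $(a_i,\dots,a_n)$ *admissible* if $a_j\in C_j(a_{j+1},\dots,a_n)$ for all $j\ge i$. Since the sets $C_j$ are nonempty, every admissible tuple extends to one of length $n$. Let $K$ be the set of all entries of admissible tuples. It is finite, and it is defined by an $\exists\forall$-formula with $O(n^2)$ variables.

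By Lemma 1, a PSPACE transducer produces a quantifier-free formula for $K$. As $K$ is finite, each of its elements is a root of a nonzero polynomial $P$ in that formula. By Thom's lemma, such a root is determined by the signs of $P,P',P'',\dots$ at it. The realised sign vectors can be listed in NC [3], and hence by a PSPACE transducer.

So every element of $K$ has a *name* of polynomial length: the index of $P$ and the index of the sign vector. For named numbers we can test, in polynomial space, order, equations $f_i(x)=x_i$, and membership in $C_i(a)$. Each test is a sentence of exponential size with two quantifier blocks and polynomially many variables, so Lemma 1 applies.

For admissible $a=(a_{i+1},\dots,a_n)$ we compute names for $g_i(a)$ recursively.

1. Run through all names of numbers $t\in C_i(a)$.
2. Compute $h=g_{i-1}(t,a)$ by a recursive call, and test whether $f_i(h,t,a)=t$.
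3. Among the pairs $(h,t)$ that pass, keep one with least $t$ if $\sigma_i=\mu$, and one with greatest $t$ otherwise.

Every $t$ that passes is a fixed point of the function in (4), and the required extremal fixed point lies in $C_i(a)$. So the procedure is correct. The recursion has depth $n$, and each call stores $O(n)$ names. By Proposition 5, one final comparison with $\tau$ answers the question. ∎

## 5 Lower Bounds

### 5.1 Gadgets

A *gadget* is a system with additional input variables and a distinguished output variable. It computes a monotone function of its inputs. We start from the one-equation *gates*
$$uv,\qquad u+v-uv,\qquad (u+v)/2,\qquad 0,\qquad 1,$$
and use two operations. Their correctness follows from (4).

* **Composition.** Join two systems, placing the one that is evaluated first on the outside. Its output may be used any number of times.
* **Fixed point.** If a gadget with output $o$ computes $F(y,a)$, add the outermost equation $y=_\sigma o$. The result computes $\sigma y.F(y,a)$. We call $y$ an *anchor*.

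Sizes add under both operations. Such a gadget without inputs is the system of a game whose rules have probability $1$ or $1/2$.

The example (1) computes $\min(1,2u)$, because its right-hand side equals $z+(1-z)(2u-z)/4$. Its dual computes $\max(0,2u-1)$. Applying these to an average gives
$$u\oplus v:=\min(1,u+v),\qquad u\odot v:=\max(0,u+v-1).$$
Write $\operatorname{cl}(t)=\min(1,\max(0,t))$. We obtain gadgets for
$$\operatorname{cl}(2u-\tfrac12)=(u\odot\tfrac34)\oplus(u\odot\tfrac34)\qquad\text{and}\qquad\max(u,c)=(u\odot(1-c))\oplus c,$$
where $c\in[0,1]$ is a dyadic constant. Dually we obtain $\min(u,c)$.

The next lemma brings non-monotone computation within reach of monotone gadgets. An *arithmetic circuit* has gates $+,-,\times$, constants $0,\frac12,1$, and one input $y$.

**Lemma 9.** *From an arithmetic circuit for a polynomial $R$ one can construct, in logarithmic space, a gadget with $O(1)$ anchors that computes*
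$$x\ \mapsto\ \min\bigl(\{y\in[0,1]:R(y)\ge x\}\cup\{1\}\bigr).$$

*Proof.* Put $z=(1+2y)/4$. Call a polynomial $s(y)$ a *signal* once we have computed both $z+s$ and $z-s$ from $y$ without anchors. The polynomials $0$, $\frac14$ and $\frac y4$ are signals, because the required functions are dyadic convex combinations of $0$, $1$ and $y$.

If $s$ and $s'$ are signals, then so are $-s$ and $(s+s')/2$. So is $ss'$. Indeed, with $a^\pm=z\pm s$ and $b^\pm=z\pm s'$ we have
$$\tfrac14\bigl[a^+b^++a^-b^-+(a^++b^--a^+b^-)+(a^-+b^+-a^-b^+)\bigr]=z+ss'.$$
Exchanging $b^+$ and $b^-$ gives $z-ss'$. Each of these operations costs $O(1)$ gates.

Arrange the circuit in layers, with the constant 1 present in every layer. Put $\varepsilon_0=\frac14$ and $\varepsilon_{\ell+1}=\varepsilon_\ell^2/2$. By induction, $\varepsilon_\ell p$ is a signal for every polynomial $p$ computed in layer $\ell$:

* For a product, multiply the two signals and average the result with 0.
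* For a sum or difference, average the two signals, with the appropriate sign, and multiply by the signal $\varepsilon_\ell\cdot1$.

Thus we can compute $z-\varepsilon R(y)$, where $\varepsilon>0$ belongs to the last layer. We compute $\varepsilon$ itself by squaring and halving. Apply $u\mapsto\operatorname{cl}(2u-\frac12)$ to $(z-\varepsilon R(y))\oplus\varepsilon x$. This gives a gadget for
$$F(y,x)=\operatorname{cl}\bigl(y+2\varepsilon(x-R(y))\bigr).$$
We have $F(y,x)\le y$ exactly when $R(y)\ge x$ or $y=1$. So $\mu y.F(y,x)$ is the required function. ∎

### 5.2 Discrete Programs

Fix $M=2^m\ge4$. A *program* computes on $[M]$. It is built by composition, $\mu$ and $\nu$ from constants and from operations $(k,l)\mapsto\varphi(k+l)$. Here $\varphi\colon[2M-1]\to[M]$ is monotone and given by a Boolean circuit. Monotone unary operations are a special case.

We represent $j\in[M]$ by any number in the interval
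$$J_j=\Bigl[c_j-\frac1{8M},\ c_j+\frac1{8M}\Bigr],\qquad\text{where } c_j=\frac{j+1/2}{M}.$$
A gadget *simulates* a program if it maps representatives of the inputs to a representative of the output. Put $\eta=1/(16M)$. The following lemma is proved in Appendix B.

**Lemma 10.** *From a Boolean circuit computing a function $r\colon[M]\to[0,1)$ in binary one can construct, in logarithmic space, an arithmetic circuit for a polynomial $R$ with the following properties.*

* *(a) $R(c_j)\ge r(j)-\eta$ for all $j$.*
* *(b) For every $y\in[0,1]$, either $R(y)\le\eta$, or there is $j$ with $y\in J_j$ and $R(y)\le r(j)+\eta$.*

**Lemma 11.** *From a program with $t$ operations and fixed points one can construct, in logarithmic space, a gadget with $O(t)$ anchors that simulates it.*

*Proof.* Constants and composition are immediate.

Consider an operation $\varphi(k+l)$. Let $\psi(j)=\max\{s:\varphi(s)\le j\}$, with $\max\emptyset=-1$. Binary search gives a circuit for $\psi$. Take $R$ from Lemma 10 for the function $r(j)=(\psi(j)+\frac32)/(2M)$.

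Let $x$ be the average of representatives of $k$ and $l$, and put $s=k+l$. Then $x$ is within $2\eta$ of $(s+1)/(2M)$. Hence $x>\eta$, and
$$r(j)\ge x+2\eta\quad\text{if }j\ge\varphi(s),\qquad r(j)\le x-2\eta\quad\text{if }j<\varphi(s).$$
By (a), the least $y$ with $R(y)\ge x$ is at most $c_{\varphi(s)}$. By (b), it lies in some $J_j$ with $j\ge\varphi(s)$. So it lies in $J_{\varphi(s)}$, and Lemma 9 provides the gadget.

Now suppose that $F$ simulates $f$, and fix representatives of the other inputs. Let $j^*=\mu j.f(j)$ and $y^*=\mu y.F(\max(y,c_0))$. Since $F$ maps $J_{j^*}$ into itself, $y^*\le\max J_{j^*}$.

For the lower bound, $y^*\ge F(c_0)\ge\min J_0$. If $y^*\ge\min J_j$, then by monotonicity $y^*\ge F(\min J_j)\ge\min J_{f(j)}$. The iterates of $f$ from 0 reach $j^*$. Thus $y^*\in J_{j^*}$. Greatest fixed points are dual. ∎

### 5.3 Games

**Theorem 12.** *It is PSPACE-hard to decide whether Eve wins a game with probability 1 or with probability 0, under the promise that one of these holds. This is so even if all rule probabilities are 1 or $1/2$. Hence $\mathbb P(\mathrm{game})\bowtie\tau$ is PSPACE-complete.*

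*Proof.* Take a quantified Boolean formula $\mathsf Q_kb_k\cdots\mathsf Q_1b_1\,\chi$. Each $b_i$ is a block of $\ell$ bits, read as a number in $[L]$ with $L=2^\ell$, and $\chi$ is a Boolean circuit.

Read an assignment to $b_k,\dots,b_{i+1}$ as a number $w\in[L^{k-i}]$, with $b_k$ most significant. Let $v_i(w)\in\{0,1\}$ be the truth value of the remaining formula. With $M=4L^k$ we construct programs $K_i$ such that
$$K_i(w)=2w+v_i(w)\qquad\text{for } w\in[L^{k-i}].$$
The term $2w$ makes this function monotone, whatever $v_i$ is. Whenever we define an operation only on an initial segment, it is extended by its last value. The program $K_0$ is a single operation.

Let $i\ge1$ and $B=2L$. We say that the numbers $wB+b$ with $b\in[B]$ form *segment* $w$.

*Universal quantifier.* For $y=w'B+b$ put
$$c=\min(b,L-1),\qquad S(y)=w'B+c+v_{i-1}(w'L+c).$$
To compute $S$, first map $y$ to $w'L+c$. Then apply $K_{i-1}$. Finally map $2(w'L+c)+v$ to $w'B+c+v$. The first and last maps are monotone.

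The function $S$ maps each segment into itself. Its least fixed point in segment $w$ is $wB+b^*$. Here $b^*$ is the least $b\in[L]$ with $v_{i-1}(wL+b)=0$, and $b^*=L$ if there is none.

To steer the search to segment $w$, define the monotone function
$$\theta(aB+b)=\begin{cases}\frac a2B+b&\text{if } a\text{ is even},\\[1mm] \frac{a+1}2B&\text{if } a\text{ is odd},\end{cases}\qquad b\in[B].$$
The map $y\mapsto\theta(wB+S(y))$ agrees with $S$ on segment $w$. It sends each segment $w'<w$ into segment $\lceil(w+w')/2\rceil>w'$. Its least fixed point is therefore $wB+b^*$.

Define $\lambda(wB+b)=2w$ for $b<L$ and $\lambda(wB+b)=2w+1$ for $b\ge L$. Then
$$K_i(w):=\lambda\bigl(\mu y.\,\theta(wB+S(y))\bigr)$$
is as required.

*Existential quantifier.* Use the mirror image. Put $c=\max(b,L)-L$ and $S(y)=w'B+L+c-1+v_{i-1}(w'L+c)$. For odd $a$ put $\theta(aB+b)=\frac{a+1}2B-1$. Replace $\mu$ by $\nu$. There is now no fixed point above segment $w$. The greatest fixed point is $wB+L+c$ for the greatest witness $c$, and it is $wB+L-1$ if there is no witness. The same $\lambda$ gives $K_i$.

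Each $K_i$ uses $K_{i-1}$ once. So the truth value $K_k(0)$ is computed with $O(k)$ operations and fixed points. Append an operation that maps 0 to 0 and 1 to $M-1$, and apply Lemma 11. The resulting gadget has value at most $\frac14$ if the formula is false, and at least $\frac34$ if it is true. The map $\operatorname{cl}(2u-\frac12)$ turns these values into exactly 0 and 1. Proposition 5 and Theorem 8 complete the proof. ∎

A *game automaton* is an alternating parity automaton on full binary trees with restricted transitions. Each is true, false, one atom, or a conjunction or disjunction of one atom for each child. Under the *coin-flipping measure*, the nodes carry independent uniform letters.

**Corollary 13.** *Comparing the coin-flipping measure of the language of a game automaton with a rational is PSPACE-complete. It is PSPACE-hard to tell measure 0 from measure 1, even over two letters.*

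*Proof.* A game automaton sends at most one state to each node. So it defines a game whose types are its states, with one rule for each state and letter. Conversely, our gates and anchors are transitions of a game automaton over two letters. An average follows its first or second argument according to the current letter. ∎

### 5.4 Alternating Tree Automata

The reduction above uses $O(k)$ anchors, however long the blocks are. An alternating automaton can therefore handle exponentially long blocks, provided it can obtain the large acyclic circuits between the anchors. We let the BP guess these circuits at random, and the automaton uses the first correct guess.

**Theorem 14.** *It is AEXP(poly)-hard to decide whether an APT accepts the tree generated by a BP with probability 1 or with probability 0, under the promise that one of these holds.*

The proof is in Appendix C.

## 6 Conclusions

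Parity games on the trees generated by BPs are PSPACE-complete. This applies to the qualitative problems and to the exact threshold problem alike, and approximation within any additive error below $1/2$ is PSPACE-hard. In contrast to almost-sure LTL model checking [13], the combination of tree branching and probabilistic branching is thus harder than either alone, unless NP = PSPACE.

For alternating automata the complexity lies between AEXP(poly) and EXPSPACE. We have not closed this gap. The formula in Section 3 has exponential size and polynomially many alternations, so what separates the bounds is the difference between real and Boolean computation with these resources.

Theorem 14 uses alternation in the automaton. We leave open whether it also holds for nondeterministic automata, as well as the exact complexities for CTL and CTL\*.

## A Proof of Lemma 6

It suffices to show that replacing $f_k$ by the constant $y_k$ preserves the solution. We use induction on $n$. If $k=n$, this is immediate from (4). So let $k<n$, and assume $\sigma_n=\mu$; the other case is dual.

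Let $g(t)$ and $g'(t)$ be the solutions of the first $n-1$ equations at $x_n=t$, before and after the replacement. Put $G(t)=f_n(g(t),t)$ and $G'(t)=f_n(g'(t),t)$.

By induction, replacing $f_k$ by the constant $g(t)_k$ leaves $g(t)$ unchanged. At $t=y_n$ this gives $g'(y_n)=g(y_n)$, so $G'(y_n)=y_n$. For $t<y_n$ we have $g(t)_k\le y_k$, so monotonicity gives $g'(t)\ge g(t)$. Hence $G'(t)\ge G(t)>t$. Thus $y_n$ is the least fixed point of $G'$, and the solution is unchanged. ∎

## B Proof of Lemma 10

We extract approximate binary digits of $y$ and evaluate the Boolean circuit on them. We then suppress the result whenever the digits are unreliable.

Let the circuit have $S$ gates, all of them AND or NOT. Put $\beta=2^{-S}\eta/4$. Let $E=64/(\beta\eta)$, which is a power of two, and let $\kappa=\eta/(16mME)$.

The polynomial $h(t)=3t^2-2t^3$ is monotone on $[0,1]$ and satisfies $h(1-t)=1-h(t)$. Moreover,
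$$0\le h(t)\le t\ \text{ on }[0,\tfrac12],\qquad h(t)\le\tfrac34t\ \text{ on }[0,\tfrac14],\qquad \tfrac12-h(t)\ge\tfrac{11}8(\tfrac12-t)\ \text{ on }[\tfrac14,\tfrac12].$$
So an $O(m+S)$-fold iterate $H$ of $h$ maps every $t\in[0,1]$ with $|t-\frac12|\ge1/(4M)$ to within $\kappa$ of the nearer of 0 and 1.

Put $y_1=y$. For $1\le i\le m$ put $b_i=H(y_i)$ and $y_{i+1}=2y_i-b_i$. The properties of $h$ keep all these numbers in $[0,1]$, and
$$y=\sum_{i=1}^m2^{-i}b_i+y_{m+1}/M. \tag{6}$$

Evaluate the Boolean circuit on $b_1,\dots,b_m$, using products for AND and $1-t$ for NOT. Let $\rho\in[0,1]$ be the sum of the outputs with their binary weights. Each gate at most doubles the error. So if all $b_i$ are within $\beta$ of the bits of $j$, then $|\rho-r(j)|\le\eta/4$.

Define
$$\omega=\Bigl(4y_{m+1}(1-y_{m+1})\prod_{i=1}^m(2b_i-1)\Bigr)^E\in[0,1],\qquad R=\omega\rho.$$
With repeated squaring, the circuit for $R$ has polynomial size and can be written in logarithmic space.

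*Property (b).* If some $b_i$ is farther than $\beta$ from $\{0,1\}$, then $\omega\le(1-2\beta)^E\le\eta$. If $|y_{m+1}-\frac12|>\frac1{16}$, then $\omega\le(1-\frac1{64})^E\le\eta$. In both cases $R(y)\le\eta$.

Otherwise the $b_i$ round to the bits of some $j$. By (6), $|y-c_j|\le\beta+1/(16M)\le1/(8M)$. So $y\in J_j$, and $R(y)\le\rho\le r(j)+\eta$.

*Property (a).* Let $y=c_j$. With exact bits in place of the $b_i$, the numbers $y_1,\dots,y_m$ would be at distance at least $1/(2M)$ from $\frac12$, and $y_{m+1}$ would equal $\frac12$.

By induction on $i$, the actual $y_i$ differs from its exact counterpart by at most $(2^{i-1}-1)\kappa\le1/(4M)$, and $b_i$ is within $\kappa\le\beta$ of the correct bit. In particular $|y_{m+1}-\frac12|\le M\kappa$. Hence
$$\omega\ge1-4EM^2\kappa^2-2mE\kappa\ge1-\eta/2,$$
and so $R(c_j)\ge r(j)-\eta$. ∎

## C Proof of Theorem 14

Fix a problem in AEXP(poly) and an input. Group the choices of the alternating machine by phases. By the Cook–Levin construction, a PSPACE transducer writes an equivalent quantified Boolean formula with polynomially many blocks of exponential length. The reduction in Theorem 12 takes logarithmic space. So a PSPACE transducer writes a game $\mathcal G$ with polynomially many anchors, in which Eve's winning probability is 1 or 0 according to the answer. We may assume that the start type is an anchor.

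The arguments of a gate always lie further outside in the system than the gate itself. So the gates between anchors form acyclic circuits. Moreover, the outermost variable visited infinitely often on a play is an anchor. We may therefore give all gates priority 0, and renumber the priorities of the anchors to be polynomially bounded. For an anchor $Y$, let $C_Y$ be the acyclic circuit that leads from $Y$ to the next anchors and constants.

**Describing the circuits.** A polynomial-space machine can traverse $C_Y$. It holds the name of a gate and recomputes its description. It then either halts and announces an anchor or a constant, or announces the kind of the gate and branches to its two arguments.

Regard every other step of the machine as an average with two identical successors. Then its computation tree is a finite binary tree that computes the same function as $C_Y$. Write configurations as words of a fixed polynomial length $p$. Each letter of a successor is determined by three adjacent letters of its parent and by which of the two successors it is.

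**The BP.** There is a type for each anchor, and there are types $T$ and $A$. Each anchor $Y$ has the rule $Y\hookrightarrow T$, and $T$ has the rule $T\hookrightarrow A\,T$. So below every anchor there is an infinite sequence of independent $A$-trees, which we call *attempts*.

Using polynomially many auxiliary types, an $A$-node generates a chain of $p$ uniformly random configuration letters. It then chooses one of the following endings uniformly:

* AND, OR, LEFT or RIGHT, each with two children of type $A$;
* the constant 0 or 1, with no child;
* an anchor, which becomes the only child.

An attempt for $Y$ is *valid* if, down to the next anchors, it spells the computation tree for $C_Y$. That is, its first chain is the initial configuration, child chains are the successor configurations, and every ending matches its configuration. Both LEFT and RIGHT match an average.

An attempt is valid with positive probability. So almost surely every sequence of attempts in the tree contains a valid one. The valid prefixes differ only in their choices of LEFT and RIGHT, and they are equally likely. Hence, in the first valid attempt, these choices are independent and fair. The subtrees at its anchors are independent copies of the process.

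**The automaton.** A nondeterministic automaton of polynomial size recognises invalid attempts. It guesses the location of a violation, and verifies it by remembering a position and a constant number of letters. It is not allowed to postpone the guess forever. Its dual recognises valid attempts.

Below an anchor $Y$, the APT remembers $Y$ and requires at each $T$-node:
$$(\text{this attempt is valid}\ \wedge\ \text{evaluate it})\ \vee\ (\text{this attempt is invalid}\ \wedge\ \text{go to the next }T\text{-node}).$$

To evaluate an attempt, the APT passes over the letter chains. Adam chooses at AND, and Eve chooses at OR. At LEFT and RIGHT the APT moves to the indicated child. At a constant it accepts or rejects. At an anchor it visits a state with that anchor's priority and starts again. All other states outside the validity tests have priority 0.

Eve loses if she skips a valid attempt or evaluates an invalid one. Adam loses if he challenges a correct claim. So, almost surely, the APT accepts exactly when Eve wins on the tree formed by the first valid attempts, with the unselected children of LEFT and RIGHT removed. Up to finite unary chains of priority 0, this tree has the distribution of a tree of $\mathcal G$.

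The acceptance probability therefore equals Eve's winning probability in $\mathcal G$. The BP and the APT are constructed in polynomial time. ∎
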